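# Inference Learning Is Exact Implicit SGD at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference learning (IL) trains a network by relaxing its activities toward low energy and then applying a Hebbian weight update. Alonso, Millidge, Krichmar and Neftci identified IL with implicit stochastic gradient descent (implicit SGD) under three conditions: one example per update, specially tuned energy weights and learning rates, and exact minimization of the energy. We address all three. A Gram-weighted form of IL is exactly implicit SGD at every batch size. Standard IL, with constant energy weights, is also exactly implicit SGD at every batch size, on an explicit relaxed loss, provided its Hebbian step does not overshoot. The conditions in both statements are sharp. We then give a layer-local inference procedure that reaches the implicit step at a linear rate. In wide random tanh networks this holds throughout training, and the required width and number of inference steps are independent of the learning rate. In general, computing the step is NP-hard even for one example.

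## 1 Introduction

Backpropagation (BP) uses error signals that leave neural activities unchanged. Inference learning (IL), the learning algorithm of predictive coding, first changes the activities and then adjusts each weight matrix using its two adjacent layers [3, 4]. This locality makes IL a candidate model of cortical learning, but it obscures which optimization method IL performs.

Alonso et al. [1] answered that the method is implicit SGD. Their main theorem concerns mini-batches of size one, a restriction they single out as a limitation. It also requires energy weights that vary with the activities, and it presumes that inference finds a global minimizer of a nonconvex energy.

We strengthen this result as follows. 1) We prove an exact identity between IL and implicit SGD for a family of energies, at any batch size, depth and activation function (Theorem 4.1). It covers the unmodified algorithm, which takes an implicit step on a relaxed loss (Corollary 4.1). 2) We identify the member of the family that takes an implicit step on the original batch loss (Theorem 4.2), and show that scalar energy weights cannot do so in general (Proposition 4.1). 3) We replace exact minimization by a convergent inference procedure (Theorem 4.3). 4) We verify its hypotheses along an entire training run, uniformly in the learning rate and batch size (Theorem 4.4).

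## 2 Related Works

The closest result after [1] is due to Alonso, Krichmar and Neftci [2], who allow static layerwise learning rates. Their theorem resets the energy weights at each inference step and holds in the limit where the last hidden activity equals its feedforward value after the update. It is stated for one example, with a mini-batch extension in an appendix. Their energy has scalar weights, which by Proposition 4.1 cannot in general give the implicit step on the batch loss. Our identities involve no limit.

Other analyses relate IL to BP [4, 8], expectation maximization [5], trust-region methods [6] and quasi-Newton methods [7]. Oliviers et al. [9] rescale batch updates by pseudoinverses of activity correlations. In deep linear networks this aligns the instantaneous output change with the residual. We treat finite steps in nonlinear networks, and our Gram matrix also enters inference. Proximal backpropagation [10] takes implicit steps on separate layerwise objectives. Xu et al. [11] prove convergence of full-batch implicit gradient descent for two-layer physics-informed networks. They assume exact implicit steps, and their width requirement grows with the learning rate.

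Several of our tools are borrowed. Splitting a covariance into two parts follows Figueiredo and Nowak [12]. The batch form of normalized least mean squares is the affine projection rule [13], and eliminating linear parameters is variable projection [14]. General criteria for a map to be proximal appear in [15]. Our curvature condition has the form of the lazy-training criterion [16]. The estimates for wide networks follow [17, 18], and the use of a stopping time to confine the iterates follows [19].

## 3 Background and Notation

### 3.1 Notation

A mini-batch is a matrix $X\in\mathbb R^{d_0\times B}$ with one example per column.

| Term | Description |
|---|---|
| $\theta=(W_0,\dots,W_{N-1})$ | Current weights, $W_n\in\mathbb R^{d_{n+1}\times d_n}$ |
| $H=(H_1,\dots,H_N)$ | Activities, $H_n\in\mathbb R^{d_n\times B}$ |
| $A_0=X,\ A_n=f(H_n)$ | Presynaptic activities |
| $E_{n+1}=H_{n+1}-W_nA_n$ | Local errors |
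| $G_n=A_n^TA_n$ | Gram matrices, of size $B\times B$ |
| $g(\theta)$ | Feedforward output |
| $L(\theta)=\ell(g(\theta))$ | Loss, where $\ell$ takes values in $[0,\infty]$ |

The feedforward activities are those with all errors zero. Squared loss means $\ell(H_N)=\frac12\|H_N-Y\|^2$. Allowing $\ell=\infty$ covers a clamped output. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\dagger$ for the pseudoinverse and $\odot$ for the entrywise product.

### 3.2 Generalized Inference Learning

For a symmetric $B\times B$ matrix $C$, define
$$q_C(E)=\sup_\Lambda\ \langle\Lambda,E\rangle-\tfrac12\operatorname{tr}(\Lambda C\Lambda^T).$$
If $C\succeq0$ and $E=EC^\dagger C$, the supremum equals $\frac12\operatorname{tr}(EC^\dagger E^T)$ and is attained at $\Lambda=EC^\dagger$. Otherwise it is infinite. In particular $q_{I/\gamma}(E)=\frac\gamma2\|E\|^2$, and $q_0$ enforces $E=0$.

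A *covariance rule* assigns to each layer a matrix $\Sigma_n=\Sigma_n(A_n)\succeq0$. Given a learning rate $\alpha>0$, IL first minimizes the energy
$$F_\Sigma(\theta,H)=\ell(H_N)+\sum_{n=0}^{N-1}q_{\Sigma_n}(E_{n+1})\tag{1}$$
over $H$. It then moves to the weights $\theta^+(H)$ given by
$$W_n^+=W_n+\alpha E_{n+1}\Sigma_n^\dagger A_n^T.\tag{2}$$

*Standard IL* is the case $\Sigma_n=I/\gamma_{n+1}$ with constants $\gamma_{n+1}>0$. Inference then treats each example separately, and (2) is the least mean squares (LMS) rule with rate $\eta_n=\alpha\gamma_{n+1}$.

## 4 Theoretical Results

### 4.1 Implicit Gradient Descent

As in [1], an *implicit step on $L$* is a global minimizer of the proximal objective
$$P(\theta')=L(\theta')+\frac1{2\alpha}\|\theta'-\theta\|^2.$$
For differentiable $L$, it solves
$$\theta'=\theta-\alpha\nabla L(\theta').\tag{3}$$

Being an implicit step on some fixed loss is a real restriction on an update rule. Suppose $\theta_1',\theta_2'$ are implicit steps of finite value from $\theta_1,\theta_2$. Adding their optimality inequalities gives the monotonicity condition
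$$\langle\theta_1'-\theta_2',\theta_1-\theta_2\rangle\ge0.\tag{4}$$
BP can violate (4) at every $\alpha>0$. For $L=\frac12(w_1\tanh w_0)^2$, the derivative of the updated $w_0$ at $w_0=0$ is $1-\alpha w_1^2$, which is negative for large $w_1$.

### 4.2 Main Results

**Definition 4.1.** Activities $H$ are *admissible* if $\Sigma_n\succeq\alpha G_n$ for all $n$. The *relaxed loss* is
$$\tilde L(\theta')=\inf_H F_{\Sigma-\alpha G}(\theta',H),$$
where $F_{\Sigma-\alpha G}$ is (1) with $\Sigma_n-\alpha G_n$ in place of $\Sigma_n$. Its proximal objective is denoted $\tilde P$.

The function $\tilde L$ does not depend on the weights $\theta$ from which the step is taken.

**Theorem 4.1.** *For every batch size, activation function, loss, covariance rule, $\theta$ and $\alpha>0$,*
$$\inf_{H\ \mathrm{admissible}}F_\Sigma(\theta,H)=\inf_{\theta'}\tilde P(\theta').\tag{5}$$
*Suppose this value is finite.*

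*(a) If an admissible $H$ is within $\varepsilon\ge0$ of the left infimum, then $\theta^+(H)$ is within $\varepsilon$ of the right infimum. In particular, if inference ends at an admissible minimizer of the energy, the IL update is an implicit step on $\tilde L$.*

*(b) Every implicit step on $\tilde L$ is the limit of $\theta^+(H^k)$ along some minimizing sequence for the left side.*

The proof is in Appendix A. Informally, the weight update absorbs the part $\alpha G_n$ of each covariance, and the rest remains as slack in the loss. The theorem applies directly to the algorithm used in practice.

**Corollary 4.1.** *Suppose standard IL, at any batch size, ends inference at a minimizer of the energy with $\eta_n\|A_n\|_2^2\le1$ for all $n$. Then its update is exactly an implicit step on $\tilde L$. For squared loss and 1-Lipschitz $f$,*
$$\frac{L(\theta)}{1+\sum_{n=0}^{N-1}\gamma_{n+1}^{-1}\prod_{j>n}\|W_j\|_2^2}\ \le\ \tilde L(\theta)\ \le\ L(\theta),\tag{6}$$
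*where the upper bound assumes that the feedforward activities of $\theta$ are admissible.*

At fixed activities, the LMS step replaces $E_{n+1}$ by $E_{n+1}(I-\eta_nG_n)$. The hypothesis thus says that the step does not overshoot its own targets. If $|f|\le1$, all activities are admissible once $\eta_0\|X\|_2^2\le1$ and $\eta_n\le1/(Bd_n)$ for $n\ge1$. This leaves the weights, the loss and $\alpha=\eta_n/\gamma_{n+1}$ unrestricted.

The rule $\Sigma_n=\alpha B\operatorname{diag}(G_n)$ is always admissible, by Cauchy–Schwarz. Its update is the average of the per-example normalized LMS (NLMS) updates. To recover $L$ itself, we leave no slack.

**Definition 4.2.** *Batch IL-prox* is IL with $\Sigma_n=\alpha G_n$. We write $F(H)$ for its energy and set
$$\Lambda_{n+1}=E_{n+1}G_n^\dagger,\qquad V_n=\Lambda_{n+1}A_n^T,\qquad D_n=f'(H_n)\odot\big((W_n+V_n)^T\Lambda_{n+1}\big),$$
the last when $f$ is differentiable. Its update is $W_n^+=W_n+V_n$.

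**Theorem 4.2.** *For any batch size, activation function and $\alpha>0$, batch IL-prox has the following properties.*

*(a) Every $H$ of finite energy is the feedforward activity of $\theta^+(H)$, and $F(H)=P(\theta^+(H))$.*

*(b) If $\inf P<\infty$, then $\theta^+$ is a bijection from the minimizers of $F$ to the implicit steps on $L$.*

*(c) If $f$ and $\ell$ are differentiable and every $G_n$ is invertible at $H$, then $\nabla F(H)=0$ if and only if $\theta^+(H)$ solves (3).*

Parts (a) and (b) allow batches larger than the width. By (a), any inference that starts at the feedforward activities and does not increase $F$ can be stopped at any time, and the resulting update will not increase the batch loss.

For $B=1$ the update is the NLMS rule with rate $\alpha_n=\|A_n\|^{-2}$, and we recover the equivalence asserted in [1]. Differentiating $F$ gives effective weights $\gamma_n=\alpha_{n-1}/\alpha$ and a decay coefficient $-\alpha_n^2\|E_{n+1}\|^2/\alpha$ on $\frac12\|A_n\|^2$. The output weight agrees with [1]. The hidden-layer values differ from those printed there, on which we do not rely.

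Neither covariance condition can be weakened. This is visible in a single layer, where any matrix can occur as the presynaptic activity.

**Proposition 4.1.** *Let $N=1$, $\Sigma\succ0$, $G=X^TX$, $R=Y-WX$ and $\ell=\frac\lambda2\|H_1-Y\|^2$.*

*(a) The IL update is, for every $\lambda>0$, an implicit step on some loss independent of $W$ if and only if $\Sigma\succeq\alpha G$.*

*(b) Let $\lambda=1$, and let $X$ and $R$ have rank $B$. The update is the implicit step on $L$ if and only if $\Sigma=\alpha G$. Unless the inputs are pairwise orthogonal, that step is not of the form $W+RDX^T$ or $W+RDX^\dagger$ for any diagonal $D$.*

These two forms include all per-example scalar energy weights and learning rates, under the LMS, NLMS or exact least-squares rule.

We next show that inference can find the minimizer. An *output step* minimizes $F$ over $H_N$ alone. For squared loss it sets $H_N=Y-(Y-W_{N-1}A_{N-1})(I+\alpha G_{N-1})^{-1}$.

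> **Algorithm 1: Batch IL-prox with $T$ inference steps of size $\beta$**
>
> 1. Set $H$ to the feedforward activities and take an output step. Call the result $H^0$.
> 2. Repeat $T$ times: set $H_n\leftarrow H_n-\beta(E_n-D_nG_{n-1})$ simultaneously for $1\le n<N$, then take an output step.
> 3. Return $\theta_T=\theta^+(H)$.

**Theorem 4.3.** *Let $N\ge2$, let $\ell$ be finite, convex and differentiable, and let $f\in C^2$ satisfy $|f'|\le1$ and $|f''|\le\nu$. Take $\rho\ge\sqrt{2\alpha F(H^0)}$. Suppose there are positive constants $s,\kappa,w,\mu$ such that the feedforward network satisfies the following throughout the closed ball $\mathcal B$ of radius $\rho$ about $\theta$:*

1. *$G_n\succeq s^2I$ for $1\le n<N$, and $\|A_n\|_2\le\kappa s$ for $0\le n<N$;*
2. *$\|W_n\|_2\le w$ for $1\le n<N$, and $\|\partial H_j/\partial H_n\|_2\le w$ for $1\le n\le j\le N$;*
3. *the second derivative of $g$ in every unit direction has norm at most $\mu$, and $\mu\rho\le s/2$.*

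*Then the implicit step $\theta^*$ on $L$ is unique. For $0<\beta\le[1+\kappa^2w(\nu\rho s+8\rho+16w)]^{-1}$,*
$$\|\theta_T-\theta^*\|^2\le2Nw^2\kappa^2\Big(1-\frac{\beta}{2N^2w^2\kappa^2}\Big)^T\|\theta^*-\theta\|^2.$$

The proof is in Appendix B. For squared loss, comparison with $H_N=Y$ shows that $\rho=\|Y-g(\theta)\|/s$ is allowed. With this choice, $\alpha$ appears in neither the hypotheses nor the rate. By contrast, the Hessian of $\alpha P$ at $\theta^*$ is $I+\alpha J^TJ$ plus a term of norm at most $1/2$, where $J$ is the Jacobian of $g$. Since $J$ has a kernel and $\|J\|_2\ge s$, the condition number in weight space is at least $2\alpha s^2/3$.

**Theorem 4.4.** *Fix $N\ge2$, $\delta\in(0,1)$, and $M$ labelled examples whose inputs are nonzero and satisfy $x_i\ne\pm x_j$ for $i\ne j$. There are positive constants $m_0,T_0,\beta,c,C$ with the following property.*

*Take a tanh network with hidden widths $m\ge m_0$. Initialize its weights independently, as $\mathcal N(0,1)$ in $W_0$ and $\mathcal N(0,1/m)$ elsewhere. Choose any $\alpha>0$, $1\le B\le M$ and $T\ge T_0$. Train by Algorithm 1 with squared loss on independent uniformly random $B$-subsets of the data. With probability at least $1-\delta$, at every iteration $b$ the implicit step $\theta_{\rm prox}^{(b+1)}$ from $\theta^{(b)}$ is unique and*
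$$\|\theta^{(b+1)}-\theta_{\rm prox}^{(b+1)}\|\le Ce^{-cT}\,\|\theta_{\rm prox}^{(b+1)}-\theta^{(b)}\|.$$
*On the same event, the loss of $\theta^{(b)}$ on the whole data set is at most $Ce^{-c\min(1,\alpha m)\,b}$.*

The proof is in Appendix C. Unless P = NP, a guarantee of efficient inference requires some hypothesis on the network.

**Proposition 4.2.** *Let $f$ be 1-Lipschitz and vanish on $(-\infty,0]$, with $f(1)$ a positive rational number. Finding $\theta'$ with $P(\theta')\le\inf P+\frac12$ is NP-hard, even for squared loss with $N=2$, $B=1$ and $\alpha=1$.*

This covers ReLU as well as some smooth activations. The proof is in Appendix D.

## 5 Limitations

Standard IL is exact on $\tilde L$ rather than $L$, and the bounds (6) can be far apart. Batch IL-prox is local to layers, but it couples examples through Gram matrices and sends feedback through the prospective weights $W_n+V_n$. Theorem 4.3 needs a smooth activation and hidden widths at least $B$. Theorem 4.4 concerns the lazy regime, and we do not quantify how its constants depend on the depth or the data. We report no experiments.

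## 6 Discussion

The link between IL and implicit SGD is governed by the matrices $\Sigma_n-\alpha G_n$. When they are positive semidefinite, IL takes an implicit step on a relaxed loss. When they vanish, it takes an implicit step on the original loss. Scalar energy weights sufficed in [1] because the Gram matrix of a single example is a scalar.

The proofs of Theorem 4.1 and Theorem 4.2(a,b) use only that each $A_n$ is a function of $H$ and that zero errors determine $H$ uniquely. They therefore also cover biases, skip connections and shared weights, with every vector that $W_n$ acts on listed as a column of $A_n$.

## References

[1] N. Alonso, B. Millidge, J. Krichmar, E. Neftci. A theoretical framework for inference learning. arXiv:2206.00164, 2022.

[2] N. Alonso, J. Krichmar, E. Neftci. Understanding and improving optimization in predictive coding networks. arXiv:2305.13562, 2023.

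[3] R. Rao, D. Ballard. Predictive coding in the visual cortex. *Nature Neuroscience*, 1999.

[4] J. Whittington, R. Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. *Neural Computation*, 2017.

[5] B. Millidge et al. A theoretical framework for inference and learning in predictive coding networks. arXiv:2207.12316, 2022.

[6] F. Innocenti, R. Singh, C. Buckley. Understanding predictive coding as an adaptive trust-region method. arXiv:2305.18188, 2023.

[7] A. Mali, T. Salvatori, A. Ororbia. Tight stability, convergence, and robustness bounds for predictive coding networks. arXiv:2410.04708, 2024.

[8] F. Innocenti, E. M. Achour, R. Bogacz. On the infinite width and depth limits of predictive coding networks. arXiv:2602.07697, 2026.

[9] G. Oliviers, E. Lominadze, R. Bogacz. Understanding sample efficiency in predictive coding. arXiv:2605.11911, 2026.

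[10] T. Frerix, T. Möllenhoff, M. Moeller, D. Cremers. Proximal backpropagation. arXiv:1706.04638, 2017.

[11] X. Xu et al. Convergence of implicit gradient descent for training two-layer physics-informed neural networks. arXiv:2407.02827, 2024.

[12] M. Figueiredo, R. Nowak. An EM algorithm for wavelet-based image restoration. *IEEE Trans. Image Processing*, 2003.

[13] K. Ozeki, T. Umeda. An adaptive filtering algorithm using an orthogonal projection to an affine subspace and its properties. *Electronics and Communications in Japan*, 1984.

[14] G. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.

[15] R. Gribonval, M. Nikolova. A characterization of proximity operators. *J. Math. Imaging Vision*, 2020.

[16] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

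[17] S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. *ICML*, 2019.

[18] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.

[19] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

[20] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[21] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[22] B. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.

# Appendices

## A IL and Implicit SGD

### A.1 Splitting the Covariance

**Lemma A.1.** *Let $\Sigma\succeq0$, $C=\Sigma-\alpha A^TA$ and $V^*=\alpha E\Sigma^\dagger A^T$. For every $V$,*
$$\frac1{2\alpha}\|V\|^2+q_C(E-VA)\ \ge\ q_\Sigma(E)+\frac1{2\alpha}\|V-V^*\|^2.$$
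*If $C\succeq0$, equality holds at $V=V^*$.*

*Proof.* Expanding the square shows that, for all $\Lambda$,
$$\frac{\|V\|^2}{2\alpha}+\langle\Lambda,E-VA\rangle-\tfrac12\operatorname{tr}(\Lambda C\Lambda^T)=\langle\Lambda,E\rangle-\tfrac12\operatorname{tr}(\Lambda\Sigma\Lambda^T)+\frac{\|V-\alpha\Lambda A^T\|^2}{2\alpha}.$$
If $q_\Sigma(E)=\infty$, taking suprema shows that both sides of the claim are infinite. Otherwise $\Lambda=E\Sigma^\dagger$ gives the inequality. For this $\Lambda$ we have $E=\Lambda\Sigma$, so $E-V^*A=\Lambda C$. When $C\succeq0$, the same $\Lambda$ therefore attains the supremum defining $q_C(E-V^*A)$, which gives equality. ∎

Taking $C=0$ gives a special case that we will reuse:
$$VA=E\quad\Longrightarrow\quad\alpha\,q_{\alpha A^TA}(E)\le\tfrac12\|V\|^2.\tag{7}$$

### A.2 IL Is an Implicit Step on the Relaxed Loss

*Proof of Theorem 4.1.* Fix $H$. Changing $W_n$ to $W_n+V$ changes $E_{n+1}$ to $E_{n+1}-VA_n$ and leaves $\Sigma_n$ and $G_n$ unchanged. Summing Lemma A.1 over layers gives
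$$F_{\Sigma-\alpha G}(\theta',H)+\frac{\|\theta'-\theta\|^2}{2\alpha}\ \ge\ F_\Sigma(\theta,H)+\frac{\|\theta'-\theta^+(H)\|^2}{2\alpha}.\tag{8}$$
If $H$ is not admissible, the left side is infinite. If $H$ is admissible, its minimum over $\theta'$ is $F_\Sigma(\theta,H)$, attained at $\theta^+(H)$. Taking infima over $H$ and $\theta'$ in the two orders proves (5).

The equality case also gives $\tilde P(\theta^+(H))\le F_\Sigma(\theta,H)$ for admissible $H$, which proves (a).

For (b), let $\theta'$ minimize $\tilde P$, and choose admissible $H^k$ with $F_{\Sigma-\alpha G}(\theta',H^k)\to\tilde L(\theta')$. The left side of (8) tends to $\inf\tilde P$, while $F_\Sigma(\theta,H^k)\ge\inf\tilde P$. Hence $H^k$ is a minimizing sequence and $\theta^+(H^k)\to\theta'$. ∎

*Proof of Corollary 4.1.* The hypothesis is admissibility for $\Sigma_n=I/\gamma_{n+1}$, so Theorem 4.1(a) applies. Evaluating at the feedforward activities gives the upper bound in (6).

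Put $\pi_n=\prod_{j>n}\|W_j\|_2$. For any $H$, induction over layers gives
$$\|g(\theta)-Y\|\le\|H_N-Y\|+\sum_n\pi_n\|E_{n+1}\|.$$
By Cauchy–Schwarz, $L(\theta)\le(1+\sum_n\pi_n^2/\gamma_{n+1})F_\Sigma(\theta,H)$. Since $q_C$ decreases as $C$ increases, $F_\Sigma\le F_{\Sigma-\alpha G}$. Taking the infimum over $H$ proves the lower bound. ∎

### A.3 Batch IL-prox Is an Implicit Step on the Original Loss

*Proof of Theorem 4.2.* All activities are admissible, and $\tilde L=L$ because $q_0$ enforces zero errors.

(a) Finite energy implies $V_nA_n=E_{n+1}G_n^\dagger G_n=E_{n+1}$, so $H_{n+1}=W_n^+A_n$. Also $\|V_n\|^2=\operatorname{tr}(E_{n+1}G_n^\dagger E_{n+1}^T)$. Hence $F(H)=P(\theta^+(H))$.

(b) By (a) and (5), $\theta^+$ is injective on activities of finite energy and sends minimizers to minimizers. Conversely, let $\theta'$ minimize $P$ and let $H$ be its feedforward activity. Then (8) reads $\inf F\ge F(H)+\|\theta'-\theta^+(H)\|^2/(2\alpha)$. So $H$ minimizes $F$ and $\theta'=\theta^+(H)$.

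(c) The differential of $\frac12\operatorname{tr}(E_{n+1}G_n^{-1}E_{n+1}^T)$ is
$$\langle\Lambda_{n+1},dH_{n+1}\rangle-\langle(W_n+V_n)^T\Lambda_{n+1},dA_n\rangle.$$
Therefore $\alpha\nabla_{H_n}F=\Lambda_n-D_n$ for $n<N$, and $\alpha\nabla_{H_N}F=\Lambda_N+\alpha\nabla\ell(H_N)$. Define
$$\Gamma_N=-\alpha\nabla\ell(H_N),\qquad\Gamma_n=f'(H_n)\odot\big((W_n^+)^T\Gamma_{n+1}\big).$$
By backward induction, $\nabla F=0$ if and only if $\Lambda_n=\Gamma_n$ for all $n$. For every $H$ of finite energy, (a) and the chain rule give
$$\alpha\nabla_{W_{n-1}}P(\theta^+(H))=(\Lambda_n-\Gamma_n)A_{n-1}^T.\tag{9}$$
When $G_{n-1}$ is invertible, this vanishes if and only if $\Lambda_n=\Gamma_n$. ∎

### A.4 The Covariance Conditions Are Sharp

*Proof of Proposition 4.1.* The energy is a strictly convex quadratic. Its minimizer satisfies $\lambda(E_1-R)+E_1\Sigma^{-1}=0$, so
$$W^+=W+\alpha R(\Sigma+\lambda^{-1}I)^{-1}X^T.$$

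(a) Sufficiency is Theorem 4.1. For necessity, apply (4) to this affine map of $W$. It gives $\alpha X(\Sigma+\lambda^{-1}I)^{-1}X^T\preceq I$, which is equivalent to $\alpha G\preceq\Sigma+\lambda^{-1}I$. Let $\lambda\to\infty$.

(b) Solving (3) gives the implicit step $W+\alpha R(I+\alpha G)^{-1}X^T$. The rank assumptions let us cancel $R$ on the left and $X^T$ on the right, so equality with $W^+$ means $\Sigma=\alpha G$. The two diagonal forms would require $D=\alpha(I+\alpha G)^{-1}$ and $D=I-(I+\alpha G)^{-1}$, respectively. Either forces $G$ to be diagonal. ∎

## B Convergence of Inference

Assume the hypotheses of Theorem 4.3, which imply $\kappa,w\ge1$. Call $H$ *regular* if $\alpha F(H)\le\rho^2/2$ and $H_N$ minimizes $F$ given the other layers. The starting point $H^0$ is regular.

For regular $H$, Theorem 4.2(a) shows that $\theta^+(H)\in\mathcal B$ and that $H$ is its feedforward activity. So the hypotheses apply to $A_n$ and $W_n^+$, and
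$$\|\Lambda_{n+1}\|\le\|V_n\|/s\le\rho/s\quad(1\le n<N),\qquad\Lambda_N=-\alpha\nabla\ell(H_N).\tag{10}$$
For $1\le n<N$, put $Z_n=(\Lambda_n-D_n)A_{n-1}^T$, and let $z^2=\sum_n\|Z_n\|^2$. The hidden-layer update in Algorithm 1 is $\Delta H_n=-\beta Z_nA_{n-1}$.

**Lemma B.1.** *One inference step from a regular point decreases $\alpha F$ by at least $\beta z^2/2$ and ends at a regular point.*

*Proof.* Use primes for values after the hidden-layer update and before the output step, so that $\Delta H_N=0$. Write $\Delta A_n=A_n'-A_n$.

By (10), $\|Z_n\|\le\rho+w\kappa\rho\le2w\kappa\rho$. Hence
$$\|\Delta A_n\|\le\|\Delta H_n\|\le2\beta w\kappa^2\rho s\le s/2.$$
So for $1\le n<N$, the matrix $A_n'$ has full column rank and $\|(A_n')^\dagger\|_2\le2/s$.

We construct weight changes that realize the new activities. Set $U_0=V_0-\beta Z_1$, and for $1\le n<N$ set
$$\Omega_n=\Delta H_{n+1}-W_n^+\Delta A_n,\qquad U_n=V_n+\Omega_n(A_n')^\dagger.$$
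Then $U_nA_n'=E_{n+1}'$ for every $n$. By (7),
$$\alpha F(H')-\alpha F(H)\le\tfrac12\sum_n\big(\|U_n\|^2-\|V_n\|^2\big).$$
The contribution of $n=0$ is $\langle\Lambda_1,\Delta H_1\rangle+\frac12\beta^2\|Z_1\|^2$.

For $n\ge1$, use $V_n=\Lambda_{n+1}A_n^T$ and $(A_n')^\dagger A_n=I-(A_n')^\dagger\Delta A_n$. The contribution is at most
$$\langle\Lambda_{n+1},\Omega_n\rangle+\frac{2\rho}{s^2}\|\Omega_n\|\|\Delta H_n\|+\frac2{s^2}\|\Omega_n\|^2.$$
Entrywise Taylor expansion of $f$, together with $\|(W_n^+)^T\Lambda_{n+1}\|_\infty\le w\rho/s$, gives
$$\langle\Lambda_{n+1},\Omega_n\rangle\le\langle\Lambda_{n+1},\Delta H_{n+1}\rangle-\langle D_n,\Delta H_n\rangle+\frac{\nu w\rho}{2s}\|\Delta H_n\|^2.$$

The linear terms sum to $\sum_{n=1}^{N-1}\langle\Lambda_n-D_n,\Delta H_n\rangle=-\beta z^2$. For the others we have
$$\sum_n\|\Omega_n\|^2\le4w^2\sum_n\|\Delta H_n\|^2,\qquad\sum_n\|\Delta H_n\|^2\le\beta^2\kappa^2s^2z^2.$$
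Therefore
$$\alpha F(H')-\alpha F(H)\le-\beta z^2+\frac{\beta^2z^2}2\big[1+\kappa^2w(\nu\rho s+8\rho+16w)\big]\le-\frac{\beta z^2}2.$$
The output step minimizes a strongly convex function of $H_N$. It is thus well defined and does not increase $F$. ∎

**Lemma B.2.** *The objective $P$ has a unique minimizer $\theta^*$, which lies in $\mathcal B$. Every regular $H$ satisfies*
$$\tfrac14\|\theta^+(H)-\theta^*\|^2\le\alpha F(H)-\alpha P(\theta^*)\le N^2w^2\kappa^2z^2.$$

*Proof.* Let $\theta_1,\theta_2\in\mathcal B$, and suppose $\xi=-\alpha\nabla\ell(g(\theta_1))$ has norm at most $\rho/s$. Convexity of $\ell$ gives
$$\alpha L(\theta_2)-\alpha L(\theta_1)\ge-\langle\xi,g(\theta_2)-g(\theta_1)\rangle.$$
Linearizing $g$ at $\theta_1$ changes the right side by at most $\frac{\mu\rho}{2s}\|\theta_2-\theta_1\|^2\le\frac14\|\theta_2-\theta_1\|^2$. Adding the proximal term yields
$$\alpha P(\theta_2)\ge\alpha P(\theta_1)+\langle\alpha\nabla P(\theta_1),\theta_2-\theta_1\rangle+\tfrac14\|\theta_2-\theta_1\|^2.\tag{11}$$

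The function $P$ is continuous and coercive, so it has a minimizer $\theta^*$. Every minimizer lies in $\mathcal B$, since $\ell\ge0$ and $\alpha\inf P\le\rho^2/2$. The last block of (3) reads $W_{N-1}^*-W_{N-1}=\xi A_{N-1}^T$, with $\xi$ and $A_{N-1}$ evaluated at $\theta^*$. Thus $\|\xi\|\le\rho/s$ there. Taking $\theta_1=\theta^*$ in (11) proves uniqueness and the left inequality.

By (10), we may also take $\theta_1=\theta^+(H)$ and $\theta_2=\theta^*$. This gives
$$\alpha F(H)-\alpha P(\theta^*)\le\|\alpha\nabla P(\theta^+(H))\|^2.$$
To bound this gradient we use (9). Since $\Lambda_N=\Gamma_N$, telescoping gives
$$\Lambda_n-\Gamma_n=\sum_{j=n}^{N-1}\Big(\frac{\partial H_j}{\partial H_n}\Big)^T(\Lambda_j-D_j),$$
with Jacobians evaluated at $\theta^+(H)$. After multiplication by $A_{n-1}^T$, the term $j=n$ is $Z_n$. For $j>n$ we have $j\ge2$, so $\|\Lambda_j-D_j\|\le\|Z_j\|/s$. Each of the $N$ blocks in (9) therefore has norm at most $w\kappa\sum_j\|Z_j\|\le\sqrt Nw\kappa z$. ∎

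*Proof of Theorem 4.3.* By the two lemmas, each inference step multiplies the gap $\alpha F(H)-\alpha P(\theta^*)$ by at most $1-\beta/(2N^2w^2\kappa^2)$.

To bound the initial gap, compare the first output step with the choice $H_N=g(\theta^*)$. The Jacobian of $g$ has norm at most $\sqrt Nw\kappa s$ on $\mathcal B$, so
$$\alpha F(H^0)-\alpha P(\theta^*)\le\frac{\|g(\theta^*)-g(\theta)\|^2}{2s^2}\le\tfrac12Nw^2\kappa^2\|\theta^*-\theta\|^2.$$
The left inequality of Lemma B.2 completes the proof. ∎

## C Stability of Training at Every Learning Rate

Here the activities and $g$ refer to the whole data set. Constants $c,C>0$ may change from line to line and depend only on $N$, $\delta$ and the data. A subscript marks any further dependence.

### C.1 Wide Networks Near Initialization

**Lemma C.1.** *There are $c_0,C_0>0$ such that, for each fixed $\zeta>0$, the following holds with probability tending to one as $m\to\infty$. Throughout the ball $\|\theta-\theta^{(0)}\|\le\zeta/\sqrt m$,*
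$$G_n\succeq c_0^2mI\ \text{ and }\ \|W_n\|_2\le4\quad(1\le n<N),\qquad\|A_n\|_2\le C_0\sqrt m\quad(0\le n<N),$$
*and the second derivative of $g$ in every unit direction has norm at most $C_\zeta\sqrt{m\log m}$.*

*Proof.* A $p\times q$ standard Gaussian matrix has operator norm above $\sqrt p+\sqrt q+t$ with probability at most $e^{-t^2/2}$ [20]. So with probability tending to one, $\|W_n\|_2\le3$ initially and $\|W_n\|_2\le4$ on the ball, for $n\ge1$. The bound on $A_n$ follows from $|\tanh|\le1$.

*Gram matrices.* At initialization, the rows of each hidden $H_n$ are independent Gaussian vectors given the earlier layers. The conditional law of large numbers and continuity give $G_n/m\to K_n$ in probability for $1\le n<N$, where
$$K_0=X^TX,\qquad K_{n+1}=\mathbb E_{u\sim\mathcal N(0,K_n)}\big[\tanh(u)\tanh(u)^T\big].$$

If $K_1$ were singular, some nontrivial combination $\sum_ia_i\tanh\langle v,x_i\rangle$ would vanish for all $v$. Choose $v$ so that the numbers $|\langle v,x_i\rangle|$ are distinct and nonzero. Then $\sum_ia_i\tanh(t\langle v,x_i\rangle)$ vanishes as a meromorphic function of $t$. Among the terms with $a_i\ne0$, the one with the largest $|\langle v,x_i\rangle|$ has a pole nearer the origin than any pole of the others. This is a contradiction, so $K_1\succ0$. If $K_n\succ0$, then $\tanh(u)$ has a density, so $K_{n+1}\succ0$.

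Let dots denote derivatives in a unit weight direction $U$. We have $\dot H_1=U_0X$ and $\dot H_{n+1}=U_nA_n+W_n\dot A_n$, so $\|\dot H_n\|\le C\sqrt m$ on the ball. The activities therefore move by at most $C\zeta$, and the Gram bounds hold on the whole ball for large $m$.

*Second derivative.* It suffices to test against each of the finitely many coordinate matrices $\xi$ of the output space. Put $\Gamma_N=\xi$, $\Psi_n=W_n^T\Gamma_{n+1}$ and $\Gamma_n=f'(H_n)\odot\Psi_n$, so that $\|\Gamma_n\|\le C$. Differentiating twice gives
$$\langle\xi,\ddot g\rangle=\sum_{n=1}^{N-1}\Big[2\langle\Gamma_{n+1},U_n\dot A_n\rangle+\langle\Psi_n,f''(H_n)\odot\dot H_n\odot\dot H_n\rangle\Big].$$
In absolute value this is at most $C\sqrt m+Cm\max_n\|\Psi_n\|_\infty$. It remains to prove $\|\Psi_n\|_\infty\le C_\zeta\sqrt{\log m/m}$.

At initialization, let $\Pi$ be the orthogonal projector onto the column space of $A_n$. Condition on $W_n\Pi$ and on all other weight matrices. This fixes $\Gamma_{n+1}$ and leaves $W_n(I-\Pi)$ centered Gaussian. Each entry of $(I-\Pi)\Psi_n$ is then centered Gaussian with variance at most $\|\Gamma_{n+1}\|^2/m$. A union bound gives $\|(I-\Pi)\Psi_n\|_\infty\le C\sqrt{\log m/m}$ with probability tending to one. The remaining part is
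$$\Pi\Psi_n=A_nG_n^{-1}H_{n+1}^T\Gamma_{n+1}.$$
Its entries are at most $C/\sqrt m$ in absolute value, because the rows of $A_n$ have norm at most $\sqrt M$, $\|G_n^{-1}\|_2\le C/m$ and $\|H_{n+1}\|_2\le C\sqrt m$.

For any other point of the ball, marked by primes,
$$\|\Psi_n'-\Psi_n\|\le C\|W_n'-W_n\|+C\|\Psi_{n+1}'-\Psi_{n+1}\|+C\|\Psi_{n+1}\|_\infty\|H_{n+1}'-H_{n+1}\|,$$
where the last two terms are absent for $n=N-1$. Backward induction gives $\|\Psi_n'-\Psi_n\|\le C_\zeta\sqrt{\log m/m}$. ∎

### C.2 The Whole Training Run

*Proof of Theorem 4.4.* Let $r(\theta)=Y-g(\theta)$, viewed as a vector, and let $\tau=\min(1,\alpha m)$. Since $\mathbb E\|g(\theta^{(0)})\|^2\le Md_N$, we have $\|r(\theta^{(0)})\|\le C$ with probability at least $1-\delta/4$.

*Inference.* Let $\mathcal R$ be the ball of radius $\zeta/\sqrt m$ about $\theta^{(0)}$, with $\zeta$ chosen below. The bounds of Lemma C.1 give $\|r\|\le C(1+\zeta)$ on $\mathcal R$. Put $s=c_0\sqrt m$ and $\rho=C(1+\zeta)/s$. Apply the lemma to the larger ball $\mathcal R'$ of radius $\zeta/\sqrt m+\rho$, with failure probability at most $\delta/4$. From now on, condition on an initialization for which both events hold.

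The bounds pass to every subset of the examples, and $\mu\rho/s\to0$ as $m\to\infty$. So for large $m$, Theorem 4.3 applies at every $\theta\in\mathcal R$, for every batch and every $\alpha$. We may take $\kappa=C_0/c_0$, $w=4^N$, $\nu=1$ and a constant step size $\beta=\beta_\zeta$. The computed update $\theta'$ and the unique implicit step $\theta^*$ lie in $\mathcal R'$ and satisfy
$$\|\theta'-\theta^*\|\le Ce^{-c_\zeta T}\|\theta^*-\theta\|.\tag{12}$$

*One training step.* Let $J(\theta)$ be the Jacobian of $g$, and put $K=J(\theta^{(0)})J(\theta^{(0)})^T/m$. Then $c_0^2I\preceq K\preceq CI$, where the lower bound comes from the last layer. On $\mathcal R'$,
$$\|J\|_2\le C\sqrt m,\qquad\|J-J(\theta^{(0)})\|_2\le C_\zeta\sqrt{\log m}.$$
Define the norm $\|u\|_*^2=u^TK^{-1}u$.

Fix $\theta\in\mathcal R$ and a batch $S$, and write $r=r(\theta)$. A subscript $S$ on a vector sets the coordinates outside the batch to zero. With $\xi=\alpha m\,r(\theta^*)_S$, equation (3) becomes
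$$\theta^*-\theta=J(\theta^*)^T\xi/m.$$
Fix $\varepsilon>0$. Integrate $J$ along the segment from $\theta$ to $\theta^*$ and use (12). For $m$ and $T$ large enough in terms of $\zeta$ and $\varepsilon$, we obtain
$$r(\theta^*)=r-K\xi+e^*,\qquad r(\theta')=r-K\xi+e',\qquad\|e^*\|,\|e'\|\le\varepsilon\|\xi\|,$$
and $\sqrt m\|\theta'-\theta\|\le C\|\xi\|$.

On the coordinates in $S$, the first identity reads
$$r_S=\big((\alpha m)^{-1}I+K_{SS}\big)\xi-e_S^*.$$
The matrix here has eigenvalues between $c/\tau$ and $C/\tau$. For $\varepsilon$ below a constant, it follows that
$$c\tau\|r_S\|\le\|\xi\|\le C\tau\|r_S\|,$$
and that
$$2\langle\xi,r\rangle-\xi^TK\xi\ \ge\ \frac{2\|\xi\|^2}{\alpha m}+\xi^TK\xi-2\varepsilon\|\xi\|^2\ \ge\ \frac{c\|\xi\|^2}\tau.$$
Thus $\|r-K\xi\|_*^2\le\|r\|_*^2-c\tau\|r_S\|^2$. We also have $\mathbb E_S\|r_S\|^2\ge\|r\|^2/M$ and $\|e'\|_*\le C\varepsilon\tau\|r\|_*$. By Jensen's inequality, a sufficiently small constant $\varepsilon$ gives
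$$\mathbb E_S\|r(\theta')\|_*\le(1-c_1\tau)\|r\|_*,\qquad\sqrt m\|\theta'-\theta\|\le C\tau\|r\|_*.\tag{13}$$
The constants $\varepsilon$, $c_1\in(0,\frac12]$ and $C$ do not depend on $\zeta$.

*All training steps.* Let $\sigma$ be the first $b$ with $\theta^{(b)}\notin\mathcal R$, and put $\phi_b=\|r(\theta^{(b)})\|_*\mathbf 1_{b<\sigma}$. By (13), $(1-c_1\tau)^{-b}\phi_b$ is a nonnegative supermartingale, and $\phi_0\le C$. Hence
$$\sqrt m\ \mathbb E\sum_{b<\sigma}\|\theta^{(b+1)}-\theta^{(b)}\|\le C\tau\sum_{b\ge0}(1-c_1\tau)^b\le C.$$
Markov's inequality gives $\Pr(\sigma<\infty)\le C/\zeta$. Choose $\zeta$ so that this is at most $\delta/4$. This fixes $\beta$, and then $m_0$ and $T_0$, independently of $\alpha$ and $B$.

By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta/4$ we have $\phi_b\le(4\phi_0/\delta)(1-c_1\tau)^b$ for all $b$. The four failure probabilities sum to at most $\delta$. Outside them, (12) holds at every iteration and the loss decays as claimed. ∎

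## D Hardness of Exact Inference

*Proof of Proposition 4.2.* As in the hardness proof for sparse linear systems [22], we reduce from exact cover by 3-sets. This problem asks whether $k$ triples from a given list cover a set of $3k$ elements, and it is NP-complete [21].

Let $Q$ be the element–triple incidence matrix and $t=9k^2(k+1)$. Use one hidden unit per triple, and set
$$x=1,\qquad W_0=-3k\mathbf 1,\qquad W_1=\frac{2t}{f(1)}Q,\qquad y=2t\mathbf 1.$$

If a cover exists, raise the corresponding $k$ entries of $W_0$ to $1$. This fits $y$ exactly, so $2\inf P\le k(3k+1)^2\le t-2$.

Conversely, suppose $\theta'=(W_0+U_0,W_1+U_1)$ has $2P(\theta')<t$, and put $h=W_0+U_0$. Each unit with $h_j>0$ contributes more than $9k^2$ to $\|U_0\|^2$, so there are at most $k$ such units. Suppose their triples miss an element $i$. Then $(W_1f(h))_i=0$. Since $f(W_0)=0$ and $f$ is 1-Lipschitz, output $i$ has absolute value at most
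$$\|U_1\|\|f(h)\|\le\|U_1\|\|U_0\|<t.$$
Its residual exceeds $t$, so $2P(\theta')>t^2\ge t$, a contradiction. The units with $h_j>0$ therefore form a cover.

If a cover exists, every $\theta'$ with $P(\theta')\le\inf P+\frac12$ has $2P(\theta')<t$. Checking whether the positive entries of $h$ form a cover by $k$ triples thus decides the instance. ∎
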